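# Sharp Limits of Decentralized Output Regulation of Linear Passive Systems with Passive Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miranda and Castaños regulate the output of a strictly passive linear system exactly, using a passive multivalued control that moves power between ports. This note studies what remains possible when the control at each port must be passive by itself. Two margins $\pi_D\le\pi_G$, defined by the diagonal scalings that preserve passivity of the feedthrough and of the transfer matrix, govern the time spent away from the set point during $[0,T]$. For some constant disturbance, this time is at least of order $\log T$ if $\pi_D<0$, and of order $T$ if $\pi_G<0$. Conversely, one decentralized passive controller achieves $O(\log T)$ on every irreducible plant with $\pi_G>0$, and $O(1)$ if $\pi_D>0$. It needs no model, but uses a common clock, growing memory and rare bursts of growing amplitude. On the boundary $\pi_G=0$, the optimal order is $T^{3/7}$ for a class of known two-ports with a known constant disturbance.

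## 1 Introduction

A passive controller cannot deliver more energy than it has stored. Whether it can hold an output at a nonzero value is therefore a question about power.

Miranda and Castaños [1] (see also [2]) consider a strictly passive linear plant with $m$ ports. Let $p_i$ be the power that the plant delivers through port $i$ in the equilibrium with $y=y_d$. Their basic control is $u\in N_S(y)$, where $N_S$ is the normal cone of the segment $S=\operatorname{conv}\{0,y_d\}$. It needs no model, and it gives $y=y_d$ in finite time if $p_1+\dots+p_m>0$ and the disturbance fluctuates little.

That control couples the ports, so a surplus at one can cover a deficit at another. A remark in [1] suggests replacing the segment by a box, whose normal cone acts port by port, and leaves the resulting condition unspecified. We ask how much of the theorem can be retained by *any* controller made of separate passive one-ports.

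A port with $p_i<0$ eventually runs out of energy. The other ports can resupply it, but only through the plant, and only by leaving the set point. The contribution of this note is the optimal order of the time lost in this way. For irreducible plants and the worst disturbance, it is as follows.

| Margins (Section 2.1) | Time in $[0,T]$ with $y\neq y_d$ |
|---|---|
| $\pi_D>0$ | bounded |
| $\pi_D<0<\pi_G$ | order $\log T$ |
| $\pi_G<0$ | order $T$ |

The lower bounds allow the ports to know the plant and to communicate freely. The upper bounds hold for one controller with no model and no communication links, given a common clock. For a class of two-ports with $\pi_G=0$ and a known constant disturbance, we also find the critical order $T^{3/7}$. The circuit studied in [1] exhibits all four orders as its set point varies.

The internal-model regulators of [3, 4] are driven by the tracking error and are not subject to this power constraint. Closer to our question are self-powered feedback [5] and the virtual infinite capacitor [6]. To my knowledge, none of these works gives the classification above.

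Several tools are borrowed. Passivity is enforced by energy tanks, as in [7]. Lemma 1 uses the time-shift convexity argument of Megretski and Treil [8]. For two ports, our scalings express the classical maximum power gain [9]. Energy exchange through an auxiliary waveform is used in power converters [10]. Signalling through a plant is classical in decentralized control [11], as is searching a countable family of controllers in adaptive control [12].

Section 2 states the problem and derives the energy balance. Section 3 proves the lower bounds and treats the critical case. Section 4 constructs the controller and gives two examples. Section 5 concludes.

### 1.1 Notation and conventions

Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)^\top$, and $\Lambda=\operatorname{diag}\lambda$. The symbols $\succ$ and $\succeq$ denote the order on Hermitian matrices. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1,\|\cdot\|_2$ for the $L^1$ and $L^2$ norms on the interval under discussion.

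The positive constants $c$ and $K$ may change from line to line. Unless stated otherwise, they depend only on the plant, the set point and the disturbance set. Constants hidden in $O(\cdot)$ may also depend on the trajectory. A *rational step function* has finitely many steps, rational breakpoints and values, and compact support in $[0,\infty)$.

## 2 The decentralized output regulation problem

Consider the plant

$$\dot x=Ax-B_uu+B_vv,\qquad y=Cx-Du, \tag{2.1}$$

with $u,y\in\mathbb R^m$. The controller receives the power $u_iy_i$ at port $i$. The disturbance $v$ is measurable and takes values in a nonempty compact convex set $V$. In [1], $V$ is a ball around a nominal value. We keep the hypothesis of [1] throughout.

**Assumption 1.** There is $P=P^\top\succ0$ such that

$$\begin{bmatrix}PA+A^\top P&PB_u-C^\top\\ B_u^\top P-C&-(D+D^\top)\end{bmatrix}\prec0 .$$

With $H=\frac12x^\top Px$, this gives

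$$\dot H+u^\top y\le K-c\,(|x|^2+|u|^2), \tag{2.2}$$

and the term $K$ can be omitted when $v=0$. Since $D+D^\top\succ0$, we may use $y$ as the input:

$$\dot x=A_0x+B_0y+B_vv,\qquad u=C_0x-D^{-1}y, \tag{2.3}$$

where $B_0=B_uD^{-1}$, $C_0=D^{-1}C$ and $A_0=A-B_uC_0$. Taking $y=0$ and $v=0$ in (2.2) shows that $A_0$ is Hurwitz.

Let $G(s)=C(sI-A)^{-1}B_u+D$. Its inverse

$$Y(s)=D^{-1}-C_0(sI-A_0)^{-1}B_0$$

is stable and satisfies $Y(\mathrm j\omega)+Y(\mathrm j\omega)^*\succ0$. We also write $Y$ for the corresponding causal operator, which is bounded on $L^1$ and on $L^2$.

For constant $v$, let $x_*$ be the equilibrium of (2.3) with $y=y_d$. The equilibrium control and the port powers are

$$\bar u(v)=-Y(0)y_d-C_0A_0^{-1}B_vv,\qquad p_i(v)=y_{d,i}\,\bar u_i(v).$$

The set $\mathcal P=p(V)$ is compact and convex.

### 2.1 Decentralized passive controls

A trajectory of (2.1) on $[0,\infty)$, with $u$ locally square integrable, is *portwise passive* if there are constants $E_i(0)\ge0$ such that

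$$E_i(t):=E_i(0)+\int_0^tu_iy_i\,d\tau\ \ge0\qquad\text{for all }t\text{ and }i.$$

We call $E_i$ the *tank* of port $i$. Every controller made of $m$ passive one-ports produces such trajectories, whether it is static or dynamic, single-valued or multivalued. The controller is *decentralized* if, in addition, port $i$ measures only $u_i$ and $y_i$.

Put $e=y-y_d$. The *outage* with tolerance $\varepsilon\geq0$ is

$$\mu_\varepsilon(T)=\operatorname{meas}\{t\in[0,T]:|e(t)|>\varepsilon\},\qquad \mu=\mu_0 .$$

For $\lambda\ge0$, put $M_\lambda(\omega)=\Lambda Y(\mathrm j\omega)+Y(\mathrm j\omega)^*\Lambda$. This matrix is congruent to $\Lambda G(\mathrm j\omega)+G(\mathrm j\omega)^*\Lambda$. Define the cones

$$\mathcal M_G=\{\lambda\ge0:M_\lambda(\omega)\succeq0\text{ for all }\omega\},\qquad 
\mathcal M_D=\{\lambda\ge0:\Lambda D^{-1}+D^{-\top}\Lambda\succeq0\},$$

and the margins

$$\pi_X=\min\{\langle\lambda,p\rangle:\ \lambda\in\mathcal M_X,\ \langle\lambda,\mathbf 1\rangle=1,\ p\in\mathcal P\},\qquad X\in\{G,D\}.$$

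Since $\mathbf 1\in\mathcal M_G\subset\mathcal M_D$, we have

$$\pi_D\le\pi_G\le\frac1m\min_{p\in\mathcal P}\langle\mathbf 1,p\rangle .$$

**Remark 1.** One can read $\lambda$ as a vector of energy prices. It belongs to $\mathcal M_G$ when no transfer through the plant makes a profit. The power condition of [1] tests only $\lambda=\mathbf 1$, at the nominal disturbance.

### 2.2 Energy balance

Along a portwise passive trajectory, (2.2) implies

$$H(T)+\sum_iE_i(T)+\int_0^T|e|^2\,dt\le KT+O(1). \tag{2.4}$$

Integrating (2.3) gives

$$\int_s^tu=\int_s^t\bar u(v)-Y(0)\int_s^te+C_0A_0^{-1}\big(x(t)-x(s)\big). \tag{2.5}$$

If $v$ is constant, then on $[s,t]$ we have $u=\bar u-Ye+C_0e^{A_0(\cdot-s)}(x(s)-x_*)$, with $Y$ started at time $s$. Hence

$$E_i(t)-E_i(s)=(t-s)p_i+\int_s^t\big(\bar u_ie_i-y_{d,i}(Ye)_i\big)-\int_s^te_i(Ye)_i+R_i, \tag{2.6}$$

where $|R_i|\le K|x(s)-x_*|(1+\|e\|_2)$. The first integral is at most $K\|e\|_1$ in absolute value.

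The second integral describes transfers between ports. For compactly supported $\xi\in L^2(0,\infty;\mathbb R^m)$, define

$$q_i(\xi)=-\int\xi_i(Y\xi)_i,\qquad q^D_i(\xi)=-\int\xi_i(D^{-1}\xi)_i .$$

Parseval's identity gives

$$\langle\lambda,q(\xi)\rangle=-\frac1{4\pi}\int\hat\xi^*M_\lambda\hat\xi\,d\omega. \tag{2.7}$$

Thus $\lambda\ge0$ belongs to $\mathcal M_G$ exactly when $\langle\lambda,q(\xi)\rangle\le0$ for every $\xi$. For the converse implication, test with long truncated sinusoids.

**Lemma 1.** *If $\pi_G>0$, there are $\epsilon>0$ and a finite set of rational step functions such that every $p\in\mathcal P$ satisfies $p+q(\xi)\ge4\epsilon\mathbf 1$ for some $\xi$ in the set. If $\pi_D>0$, the same holds for $q^D$, with functions supported in $[0,1]$.*

*Proof.* Let $\mathcal C$ be the closure of the range of $q$. It is a cone because $q$ is quadratic. It is convex because $q(\xi+\xi'(\cdot-s))\to q(\xi)+q(\xi')$ as $s\to\infty$.

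Suppose that $p+\mathcal C$ misses the open positive orthant for some $p\in\mathcal P$. Separation gives a nonzero $\lambda\ge0$ with $\langle\lambda,p+w\rangle\le0$ for all $w\in\mathcal C$. Then $\lambda\in\mathcal M_G$ and $\langle\lambda,p\rangle\le0$, which contradicts $\pi_G>0$.

So each $p$ admits a $\xi$ with $p+q(\xi)>0$. By continuity of $q$ on $L^2$, we can take $\xi$ to be a rational step function. Compactness of $\mathcal P$ gives the finite set and $\epsilon$.

For $q^D$ on $L^2(0,1)$, convexity follows by concatenating $\sqrt2\,\xi(2t)$ and $\sqrt2\,\xi'(2t-1)$. Constant test functions show that a separating vector lies in $\mathcal M_D$. The rest is unchanged. ∎

## 3 Limits of perfect output regulation

The first theorem uses only portwise passivity. It therefore applies to any information pattern.

**Theorem 1 (Main lower bound).** *In each case below there are a constant disturbance $v\in V$ and constants $c,\varepsilon>0$ such that the conclusion holds for every portwise passive trajectory.*

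1. *If some $p\in\mathcal P$ has a negative component, then $\liminf_{T\to\infty}T^{-1}\int_0^T|e|^2\ge c$.*
2. *If $\pi_D<0$, then $\liminf_{T\to\infty}\mu_\varepsilon(T)/\log T\ge c$.*
3. *If $\pi_G<0$, then $\liminf_{T\to\infty}\mu_\varepsilon(T)/T\ge c$.*

*Proof.* (1) Choose $v$ and $i$ with $p_i<0$. By (2.4) and (2.6),

$$0\le p_iT+K\sqrt T\,\|e\|_2+K\|e\|_2^2+O(\sqrt T).$$

Dividing by $T$ gives the claim.

(2) Choose $v$ and $\lambda\in\mathcal M_D$ with $\langle\lambda,p\rangle<0$. After adding a small positive multiple of $\mathbf 1$ to $\lambda$, we have

$$\Lambda D^{-1}+D^{-\top}\Lambda\succ0,\qquad\langle\lambda,p\rangle=-3\kappa<0 .$$

Put $\tilde x=x-x_*$. Then $\dot{\tilde x}=A_0\tilde x+B_0e$ and $u=\bar u+C_0\tilde x-D^{-1}e$, so

$$u^\top\Lambda y\le-3\kappa+K_1\big(|\tilde x|+|e|+|\tilde x||e|\big)-c|e|^2 .$$

Choose $L$ such that $K_1r-Lr^2\le\kappa-r^2$ for all $r\geq0$. Let $Q\succ0$ solve $A_0^\top Q+QA_0=-LI$, and set

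$$W=1+\langle\lambda,E\rangle+\tilde x^\top Q\tilde x .$$

Then

$$\dot W\le-2\kappa-|\tilde x|^2+K|e|(1+|\tilde x|)-c|e|^2 .$$

For a small enough $\varepsilon>0$, the right-hand side is at most $-\kappa$ whenever $|e|\le\varepsilon$. For arbitrary $e$, maximizing over $|e|$ bounds it by $-\kappa+K_2W$. Consequently,

$$\frac d{dt}\Big(W\exp(-K_2\mu_\varepsilon(t))\Big)\le-\kappa\exp(-K_2\mu_\varepsilon(t))$$

almost everywhere. Since $W>0$ and $\mu_\varepsilon$ is nondecreasing, integration gives $\kappa T\exp(-K_2\mu_\varepsilon(T))\le W(0)$. Hence

$$\mu_\varepsilon(T)\ge\frac1{K_2}\log\frac{\kappa T}{W(0)} .$$

(3) Choose $v$ and $\lambda\in\mathcal M_G$ with $\langle\lambda,p\rangle<0$. Apply (2.7) to the restriction of $e$ to $[0,T]$. Together with (2.6), this gives

$$0\le\langle\lambda,E(T)\rangle\le T\langle\lambda,p\rangle+K\|e\|_1+O(\sqrt T).$$

By Cauchy–Schwarz and (2.4),

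$$\|e\|_1\le\varepsilon T+\sqrt{\mu_\varepsilon(T)\,(KT+O(1))}.$$

The claim follows once $\varepsilon$ is small enough. ∎

**Remark 2.** Part (1) shows that a single port with $p_i<0$ rules out even asymptotic regulation. It also gives $\mu(T)\sup_{[0,T]}|e|^2\ge cT/2$ for large $T$. In this situation, any controller with sublinear outage must produce unbounded bursts.

We next examine the boundary $\pi_G=0$ for two-ports whose most efficient transfer occurs at zero frequency.

**Assumption 2.** We have $m=2$, the set $V$ is a single point, and $p_1+p_2>0>p_2$. For a vector $\lambda>0$ with $\langle\lambda,p\rangle=0$, the matrix $M_\lambda(0)$ is singular and, for some $c>0$,

$$M_\lambda(\omega)\succeq c\,\frac{\omega^2}{1+\omega^2}\,I\qquad\text{for all }\omega. \tag{3.1}$$

Let $\zeta\ne0$ be a real vector in the kernel of $M_\lambda(0)$. The vector with components $\zeta_i(Y(0)\zeta)_i$ is orthogonal to $\lambda$ and has positive sum. We can therefore scale $\zeta$ so that

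$$\zeta_i(Y(0)\zeta)_i=p_i,\qquad i=1,2. \tag{3.2}$$

It follows that $\langle\lambda',p\rangle\ge0$ for all $\lambda'\in\mathcal M_G$, so $\pi_G=0$. Put $\rho_i=\zeta_i/y_{d,i}$. These numbers are well defined and nonzero because $p_i\neq0$.

**Theorem 2 (Critical case).** *Under Assumption 2, every portwise passive trajectory satisfies*

$$\liminf_{T\to\infty}\mu(T)/T^{3/7}>0 .$$

*If moreover*

$$\rho_1-1/\rho_1\neq\rho_2-1/\rho_2, \tag{3.3}$$

*then a decentralized passive controller achieves $\mu(T)=O(T^{3/7})$. This controller uses a common clock, depends on the plant and on $v$, and has a finite initial charge that depends on $x(0)$.*

*Proof. Lower bound.* Here constants may depend on the initial data. Fix a large $T$, and write $\mu=\mu(T)$ and $W=1+\sqrt{\mu T}$. We may assume $\mu\le\sqrt T$. By (2.4), $\|e\|_1\le KW$ on $[0,T]$.

Let $z$ solve $\dot z=e-z$ with $z(0)=0$. Apply (2.7) and (3.1) to the restriction of $e$ to $[0,t]$. Then (2.6) gives

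$$\langle\lambda,E(t)\rangle+c\int_0^t|\dot z|^2\le KW,\qquad t\le T. \tag{3.4}$$

Both tanks are therefore at most $KW$. By (2.2), $H+E_1+E_2$ decreases whenever $H$ exceeds a constant. Hence $|x|^2\le KW$ on $[0,T]$.

Let $J\subset[0,T]$ be an interval of length $LW$, where $L\ge2$. If $\int_J|e|^2\le W$, then by (2.6) the second tank at the end of $J$ is at most

$$(p_2L+K\sqrt L+K)W .$$

Fix $L$ so large that this is negative. Every such interval then satisfies

$$\int_J|e|^2>W. \tag{3.5}$$

Take $N=\lfloor T/(LW)\rfloor$ nonoverlapping intervals of this length. We have $N\ge c\sqrt{T/(1+\mu)}$, so $N\to\infty$ with $T$. At least half of the intervals contain an outage of measure $\mu_J\le2\mu/N$. For large $T$, each of these also contains a set of measure at least one on which $e=0$, that is, on which $z=-\dot z$.

On such an interval, with norms in $L^2(J)$,

$$\max_J|z|^2\le\|\dot z\|_2^2+2\|z\|_2\|\dot z\|_2,\qquad 
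\|z\|_2^2\le\|\dot z\|_2^2+\mu_J\max_J|z|^2 .$$

These inequalities imply $\|z\|_2\le(1+2\mu_J)\|\dot z\|_2$, and hence $\|e\|_2\le2(1+\mu_J)\|\dot z\|_2$. Summing over the selected intervals and using (3.4) and (3.5), we obtain

$$N\le K(1+\mu/N)^2 .$$

For large $T$ this gives $N^3\le K\mu^2$. Thus $T^{3/2}\le K(1+\mu)^{7/2}$, which is the lower bound.

*Upper bound.* By (3.2), the coefficient of the linear term of (2.6) in the direction $\zeta$ is

$$\ell_i:=\bar u_i\zeta_i-y_{d,i}(Y(0)\zeta)_i=p_i(\rho_i-1/\rho_i).$$

By (3.3), after changing the sign of $\zeta$ if necessary, there is $\theta$ with $\ell_2/p_2<\theta<\ell_1/p_1$. Then $\ell-\theta p>0$.

Let $\phi(t)=\sqrt2\sin\pi t$ on $[0,1]$, extended by zero, and let $b=\int\phi>0$. For a large constant $L$, put

$$\Delta_k=k^{5/2},\qquad\tau_k=L\sqrt k,\qquad s_k=b\sqrt{\Delta_k\tau_k},\qquad\alpha_k=\sqrt{1+\theta s_k/\Delta_k}.$$

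Divide time into consecutive periods of lengths $\Delta_k$, starting from an index beyond which $\tau_k\le\Delta_k/2$ and $\alpha_k$ is real. With $t$ measured from the start of period $k$, prescribe

$$e(t)=\alpha_k\sqrt{\Delta_k/\tau_k}\;\phi(t/\tau_k)\,\zeta .$$

We have $|\operatorname{Re}Y(\mathrm j\omega)-Y(0)|\le K\omega^2$ and $\phi'\in L^2(\mathbb R)$. Parseval's identity and (3.2) show that the quadratic term of (2.6) contributes

$$-\alpha_k^2\Delta_k\big(p+O(\tau_k^{-2})\big).$$

The state relaxes exponentially after each burst. So the linear term contributes $\alpha_ks_k\ell+o(1)$, and $R_i=o(1)$. The gain of the tanks over period $k$ is therefore

$$b\sqrt L\,k^{3/2}\big(\ell-\theta p+o(1)\big)+O(L^{-2}k^{3/2}),$$

where the last constant does not depend on $L$.

For large $L$, each tank has thus gained at least $c\sqrt L\,k^{5/2}-O(1)$ by the start of period $k$. Within a late period it falls by at most $Kk^{5/2}$. Here $c$ and $K$ do not depend on $L$. Taking $L$ large enough, we get $\inf_t\int_0^tu_iy_i>-\infty$ for both ports.

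Let port $i$ impose $y_i=y_{d,i}+e_i$ while its tank is positive, and become the resistor $y_i=u_i$ if the tank ever empties. This one-port is passive, and with a large enough initial charge its tank never empties. After $k$ periods, the elapsed time is of order $k^{7/2}$ and the outage is of order $k^{3/2}$. ∎

## 4 Implementation and examples

We now attain the orders of Theorem 1 without a model. Call the plant *irreducible* if no reordering of the ports makes $G$ block triangular with two nonempty diagonal blocks. In Sections 4.1 and 4.2, constants may depend on the trajectory.

### 4.1 Port laws and signalling

Time is divided into slots, with finitely many in each bounded interval. In a slot, port $i$ applies one of the laws

$$y_i=r_i(t)\qquad\text{or}\qquad y_i=u_i+r_i(t),$$

where $r_i$ is a step function chosen from its past measurements. The first law is the multivalued relation $u_i\in N_{\{r_i(t)\}}(y_i)$. A *guard* overrides both: once $E_i=0$, the port acts as the resistor $y_i=u_i$ for the rest of the slot.

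Each port is thus passive, with storage function $E_i\ge0$. Between switchings, $u=(D+Z)^{-1}(Cx-r)$ for a diagonal matrix $Z$ of zeros and ones. The inverse exists because $D+D^\top\succ0$. Each guard acts at most once per slot, so the closed loop has a unique global solution.

A port is *idle* if it holds $y_i=y_{d,i}$ or acts as a resistor. Call $[2^n,2^{n+1})$ *octave $n$*, and within it put

$$a=2^{n/4},\qquad\delta=n^{-4}.$$

We use three operations.

- A *pause* is an interval of length $n^2$ in which all ports are idle.
- A *signal slot of port $j$* is a pause followed by an interval of length $\delta$. In that interval all ports are resistors, except that port $j$ may *ping* by applying $y_j=u_j+a$. It does so only if $E_j>a^2$. A port *hears* a ping if $|u_i|$ exceeds $\sqrt a$ in that interval.
- A *poll* consists of $m$ rounds, each with one signal slot for every port. Every port starts with a bit. It sets the bit to $1$ when it hears a ping, and pings in its own slots when the bit is $1$.

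**Lemma 2.** *If the plant is irreducible, the following hold for all sufficiently large $n$.*

1. *At the end of a pause, $|x|\le K$.*
2. *If all bits are $0$ at the start of a poll, they remain $0$.*
3. *If some bit is $1$ and all tanks exceed $a^2$ throughout the poll, then all bits are $1$ at its end.*
4. *During signal slots, and whenever all ports are idle, no tank decreases faster than $K2^{n/2}$.*

*Proof.* By (2.4), $|x|\le K2^{n/2}$ throughout the octave. When all ports are idle, $-u^\top y\le|u||y_d|$, so (2.2) gives $\dot H\le K-cH$. Since $2^n\exp(-cn^2)\to0$, this proves (1). Without a ping, $u$ is then bounded on the signalling interval, which proves (2).

Let $\sigma(t)$ be the step response of $(I+G)^{-1}$. Write $j\to i$ if $i\ne j$ and $\sigma_{ij}\not\equiv0$. The inverse of a block triangular matrix is block triangular, so irreducibility makes this directed graph strongly connected. During a ping of port $j$,

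$$u_i(t)=-a\,\sigma_{ij}(t)+O(1),\qquad 0\le t\le\delta. \tag{4.1}$$

If $j\to i$, analyticity gives $|\sigma_{ij}(\delta/2)|\ge c\delta^\nu$ for some integer $\nu\ge0$ and all large $n$. Since $\sqrt a\,\delta^\nu\to\infty$, port $i$ hears the ping. After $m$ rounds the bit has reached every port, which proves (3).

Finally, a resistor loses no energy, and a holding port loses it at a rate at most $K(1+|x|)$. A pinging port loses it at the rate $-u_j(u_j+a)\le a^2/4$. This proves (4). ∎

Using $2n+1$ polls, a port can therefore *broadcast* an integer of absolute value less than $4^n$. Values outside this range are replaced by zero. By (2.4), this does not occur below once $n$ is large.

### 4.2 A plant-independent controller

Fix a list of all rational step functions supported in $[0,1]$. A *plan* consists of an integer $N\ge1$ and a nonempty finite family of pairs $(w^l,\xi^l)$, with $w^l\in\mathbb Q^m$ and $\xi^l$ a rational step function. Fix a sequence in which every plan appears infinitely often, and in which the functions of the $k$-th plan are supported in $[0,k]$.

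The ports are resistors until a time $2^{n_*}$, where $n_*$ depends only on $m$ and is large enough for the schedule below to fit. Each port keeps:

- a counter $k$, initially $1$;
- a vector $J$ and a number $s$, initially zero, which record the energy and the duration of periods whose transfer has been deferred;
- a number $\Theta$, initially $2^{n_*}$.

Unless stated otherwise, a port holds $y_i=y_{d,i}$.

**Roll call.** A port is *ready* at time $2^n$ if $E_i\ge2^{3n/4}$ at that time and, unless it spent the preceding octave charging, throughout that octave. Octave $n$ begins with $m$ polls. In poll $j$, port $j$ starts with bit $1$ if it is ready, and all other initial bits are $0$. A port that obtains $1$ in all $m$ polls *works* for the rest of the octave. Otherwise it *charges*.

**Charging.** The port increases $k$ by one and sets $J=0$, $s=0$ and $\Theta=2^{n+1}$. It acts as a resistor, except in $m$ final rounds of sharing. In each round, every port $j$ in turn waits for a pause and then applies $y_j=u_j+\sqrt{E_j}$ for one unit of time. Here $E_j$ is evaluated at the start of that unit.

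**Working.** All ports first adopt the counter broadcast by port 1, and hence its plan. Each port then pings once, and the integer parts of the resulting initial values of $u_i$ are broadcast. By (4.1), these give a common estimate $\hat F=(I+D)^{-1}+O(1/a)$. The ports compute

$$\hat Y=(I-\hat F)^{-1}\hat F=D^{-1}+O(1/a),$$

taking $\hat Y=0$ if the inverse does not exist. Let $\hat q$ be defined like $q^D$, with $\hat Y$ in place of $D^{-1}$.

The rest of the octave is divided into $n$ periods of equal length $\Delta\sim2^n/n$. In each period the ports hold $y_d$ until a final phase of length $O(n^3)$. In this phase they broadcast the integer parts of the energies received while holding, which form a vector $h$. After a pause, they impose $y=y_d+e$ on a slot of length $n$, according to the following rule.

- **Short burst.** Search the first $n$ functions of the list for a $\xi$ with
$$\|\xi\|_2^2\le n^{1/4},\qquad h/\Delta+\hat q(\xi)\ge2n^{-1/2}\mathbf 1 .$$
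If there is one, take the first and use $e(t)=\sqrt{\Delta/\delta}\,\xi(t/\delta)$.
- **Deferral.** If there is none, add $h$ to $J$ and $\Delta$ to $s$. If now $s<\Theta/N$, use $e=0$.
- **Long burst.** If instead this addition makes $s\ge\Theta/N$, take the first $w^l$ nearest to $J/s$ in the maximum norm and use $e=\sqrt s\,\xi^l$. Then add $s$ to $\Theta$ and reset $J$ and $s$ to zero.

Port 1 always has $k\le n$ when it works, so the long burst fits its slot. A port that receives an invalid counter replaces it by $1$.

**Theorem 3 (Attainment).** *The controller above is decentralized and passive at each port. Port $i$ uses only $m$, $i$, $y_{d,i}$, the common clock and its own signals. For every irreducible plant satisfying Assumption 1, every initial plant state, all initial charges $E_i(0)\ge0$, and every measurable disturbance with values in $V$:*

1. *if $\pi_G>0$, then $\mu(T)=O(\log T)$;*
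2. *if $\pi_D>0$, then $\mu(T)=O(1)$.*

*The implied constants may depend on the plant, the initial data and the disturbance.*

*Proof.* In both cases $\pi_G>0$. We consider only sufficiently large $n$, and write $\tilde O(2^{n/2})$ for a quantity bounded by $2^{n/2}$ times a polynomial in $n$.

*Step 1: roll calls are unanimous.* If port $j$ is not ready, every port obtains $0$ in poll $j$, by Lemma 2(2). If all ports are ready, their tanks start at $2^{3n/4}$ or more and lose only $\tilde O(2^{n/2})$, by Lemma 2(4). All polls then succeed, and so do the opening broadcasts.

*Step 2: charging fills every tank.* In a charging octave, $u=y$ on an interval of length $(1-o(1))2^n$. Let $\bar y$ and $\bar v\in V$ be the means of $y$ and $v$ on this interval. By (2.4) and (2.5),

$$y_d^\top(I+Y(0))\bar y=\langle\mathbf 1,p(\bar v)\rangle+y_d^\top Y(0)y_d+o(1)\ge m\pi_G+o(1).$$

Hence $|\bar y|\ge c$. The tanks together receive $\int|y|^2\ge c2^n$, so one of them holds at least $c2^n$.

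In a sharing pulse, the sender $j$ loses at most $E_j/4$, and no other port loses energy. If $j\to i$, then port $i$ receives

$$\int_0^1\big(\sqrt{E_j}\,\sigma_{ij}(t)+O(1)\big)^2dt\ge cE_j-K .$$

By strong connectivity, the octave ends with $E\ge c_02^{n+1}\mathbf 1$, where $c_0>0$ does not depend on $n$ or on the plan. In particular, the next octave is a working one.

*Step 3: estimates for a working period.* Suppose that the tanks remain at least $2^{3n/4}$. Then the guards do not act and all broadcasts are correct. By (2.5),

$$h=\Delta p+\tilde O(2^{n/2})\qquad\text{for some }p\in\mathcal P. \tag{4.2}$$

Apart from bursts, the final phase costs each tank at most $\tilde O(2^{n/2})$.

A short burst starts from a bounded state and satisfies $\|e\|_1^2\le\delta\|e\|_2^2\le\delta\Delta n^{1/4}$. During the burst, $u=-D^{-1}e+O(1+\|e\|_1)$. Its gain is therefore

$$\Delta q^D(\xi)+O\big((1+\|e\|_1)^2\big)=\Delta\big(\hat q(\xi)+O(n^{-3})\big).$$

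A period with a short burst thus increases each tank by at least $\Delta n^{-1/2}$. Within that period, no tank falls by more than $K\Delta n^{1/4}$.

For a fixed plan, $u=-Ye+O(1)$ during a long burst. The burst gains $s\,q(\xi^l)+O(\sqrt s)$, and no tank falls by more than $Ks$ during it. This constant depends on the functions $\xi^l$ but not on $N$.

*Step 4: there are only finitely many charging octaves.* By Lemma 1, there are $\epsilon>0$ and finitely many pairs $(w^l,\xi^l)$ such that

$$w^l+q(\xi^l)\ge3\epsilon\mathbf 1,$$

and every point of $\mathcal P$ is within $\epsilon$ of some $w^l$ in the maximum norm. Put $\gamma=\min\{c_0,\epsilon\}$. Complete these pairs to a plan by an integer $N$, fixed below.

Suppose that there are infinitely many charging octaves. By Steps 1 and 2, every large value of the counter is tried directly after one of them. Our plan is therefore started at arbitrarily late times $2^{n_0}$, with common values $J=0$, $s=0$, $\Theta=2^{n_0}$, and with $E\ge\gamma\Theta\mathbf 1$.

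We follow the trajectory from such a time for as long as the hypothesis of Step 3 holds. By (4.2) and convexity of $\mathcal P$, the ratio $J/s$ is within $\epsilon$ of $\mathcal P$ whenever $s>0$, provided $n_0$ is large. At every long burst, therefore,

$$J+s\,q(\xi^l)\ge\epsilon s\mathbf 1 .$$

Let $\Theta'$ be the total length of the periods with a short burst since time $2^{n_0}$. Adding the gains, at each period boundary in octave $n$ we have

$$E_i\ge\gamma\Theta+n^{-1/2}\Theta'+J_i-\tilde O(2^{n/2}),\qquad|J_i|\le Ks,\qquad s<\Theta/N .$$

The current time equals $\Theta+\Theta'+s$ plus the total length of the openings, which is polynomial in $n$. Hence $\Theta+\Theta'\ge2^n/3$.

Now include the possible losses within an opening or a period. At all times in octave $n$,

$$E_i\ge(\gamma-K_3/N)\Theta+n^{-1/2}\Theta'-K2^nn^{-3/4},$$

where $\Theta$ and $\Theta'$ are taken at the last boundary and $K_3$ does not depend on $N$. Fix $N\ge2K_3/\gamma$. If $n_0$ is large, then

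$$E_i\ge\tfrac14\,2^nn^{-1/2}>2^{3(n+1)/4}\qquad(n\ge n_0).$$

So the hypothesis of Step 3 never fails, and every later roll call succeeds. This is a contradiction.

*Step 5: counting the outage.* From some time on, all octaves are working octaves with the same plan. By the definition of readiness, the hypothesis of Step 3 holds in all of them.

Octave $n$ contains $O(n^2)$ signalling intervals and at most $n$ short bursts. Each has length at most $n^{-4}$, so their total length over all octaves is finite. Each long burst of a port has bounded length and multiplies its value of $\Theta$ by at least $1+1/N$. Since $\Theta\le2T$ up to time $T$, there are $O(\log T)$ long bursts in $[0,T]$. This proves (1).

If $\pi_D>0$, the second part of Lemma 1, together with (4.2) and $\hat Y\to D^{-1}$, shows that the search for a short burst succeeds in every sufficiently late period. Only finitely many long bursts occur, which proves (2). ∎

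### 4.3 Example 1

Consider the circuit of [1, Example 1]. In terms of capacitor voltages and inductor currents, it is

$$\begin{aligned}
\dot V_1&=v-V_1-V_2-I_1, & \dot I_1&=V_1-2I_1+I_2-y_1, & y_1&=2(I_1-u_1),\\
3\dot V_2&=v-V_1-V_2-I_2, & 2\dot I_2&=V_2+I_1-I_2-y_2, & y_2&=3(I_2-u_2).
\end{aligned}$$

The input matrix here has the opposite sign to the one printed in [1]. This is the sign that reproduces the power formula given there. For $v\equiv10$ and a constant set point $y_d=(1,f)^\top$,

$$p_1=4-\tfrac12f,\qquad p_2=\tfrac92f-\tfrac56f^2 .$$

The condition of [1] is $p_1+p_2=4+4f-\frac56f^2>0$, which holds for $f$ between approximately $-0.849$ and $5.649$.

With the Hurwitz polynomial $d(s)=6s^4+23s^3+30s^2+12s+2$, we have

$$Y(s)=\begin{bmatrix}\frac12&0\\0&\frac13\end{bmatrix}+\frac1{d(s)}\begin{bmatrix}6s^3+11s^2+5s+1&3s^2+4s+1\\3s^2+4s+1&3s^3+10s^2+11s+1\end{bmatrix}.$$

The second term is the admittance of a passive network, so Assumption 1 follows from the strict Kalman–Yakubovich–Popov lemma applied to (2.3). The plant is irreducible. Since $D$ is diagonal, $\pi_D=\min\{p_1,p_2\}$.

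For $\lambda=(\eta,1)^\top$,

$$\det M_\lambda(\omega)=4\eta\det\operatorname{Re}Y(\mathrm j\omega)-(1-\eta)^2|Y_{12}(\mathrm j\omega)|^2 .$$

At $\omega=0$ this is nonnegative exactly when $\eta_0\le\eta\le1/\eta_0$, where

$$\eta_0=\frac{17-2\sqrt{70}}3\approx0.0889 .$$

At either endpoint, substitution gives

$$\det M_\lambda(\omega)=\frac{2\eta}3\cdot\frac{36\omega^8+340\omega^6+649\omega^4+344\omega^2}{36\omega^8+169\omega^6+372\omega^4+24\omega^2+4}.$$

The trace of $M_\lambda(\omega)$ is positive and bounded, so (3.1) holds at both endpoints. Thus $\mathcal M_G$ is generated by $(\eta_0,1)^\top$ and $(1,\eta_0)^\top$.

The equation $\eta_0p_1+p_2=0$ has the roots $f_-\approx-0.0787$ and $f_+\approx5.425$. The margin $\pi_G$ is positive between them and negative outside $[f_-,f_+]$. Assumption 2 holds at both roots. Up to a common sign, $(\rho_1,\rho_2)$ is approximately $(2.197,\,9.12)$ at $f_-$ and $(1.240,\,-0.0747)$ at $f_+$, so (3.3) also holds. Theorems 1–3 give the following orders.

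| Set point | Optimal order of $\mu(T)$ |
|---|---|
| $0<f<27/5$ | bounded |
| $f_-<f<0$ or $27/5<f<f_+$ | $\log T$ |
| $f=f_-$ or $f=f_+$ | $T^{3/7}$ |
| $f<f_-$ or $f>f_+$ | $T$ |

For instance, at $f=-1/2$ the control of [1] is exact after a finite time. Every pair of passive one-ports has an error above a fixed tolerance for a positive fraction of the time.

### 4.4 Example 2

Irreducibility cannot be dropped from Theorem 3, even if the plant is known. Take $m=4$, $y_d=\mathbf 1$ and

$$\dot x=-x+v,\qquad y=D(x-u),\qquad D^{-1}=\begin{bmatrix}1&0&0&0\\0&1&0&0\\-1&-1&1&0\\-1&1&0&1\end{bmatrix}.$$

The lower left block has norm $\sqrt2<2$, so $D+D^\top\succ0$. Assumption 1 holds with $P$ a large multiple of $I$. Since $p=v-D^{-1}\mathbf 1$, we can choose $V$ so that $\mathcal P$ is the segment joining $(1,1,-\frac34,0)$ and $(1,1,0,-\frac34)$.

The constant functions $(1,1,1,0)$ and $(1,-1,0,1)$ on $[0,1]$ have $q^D=(-1,-1,1,0)$ and $q^D=(-1,-1,0,1)$, respectively. Adding a suitable nonnegative combination of these vectors to any $p\in\mathcal P$ gives $\frac1{12}\mathbf 1$. Hence $\pi_D\ge\frac1{12}$.

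Apply a decentralized passive controller with unique closed-loop solutions to the two extreme constant disturbances, from the same initial data. Ports 1 and 2 obey the same equations in both cases, so $e_1$ and $e_2$ are the same.

Suppose that $\mu(T)=o(T)$ in both cases. Then $\|e\|_1=o(T)$ by (2.4). Equation (2.6) at ports 1 and 2 gives

$$\int_0^T(e_1^2+e_2^2)\le2T+o(T).$$

At port 3 in the first case, the inequality $e_3(e_1+e_2-e_3)\le\frac14(e_1+e_2)^2$ gives $\int_0^T(e_1+e_2)^2\ge3T-o(T)$. Port 4 in the second case similarly gives $\int_0^T(e_1-e_2)^2\ge3T-o(T)$. Adding these yields $\int_0^T(e_1^2+e_2^2)\ge3T-o(T)$, a contradiction. So $\limsup\mu(T)/T>0$ for one of the two disturbances.

## 5 Conclusions

The total-power condition of [1] relies on a controller that can move energy between ports without loss. When each port must be passive by itself, the energy has to cross the plant, and the condition must be tested against every diagonal scaling that preserves passivity. For irreducible plants with nonzero margins, the optimal outage is bounded, logarithmic or linear, and these orders are attained without knowledge of the plant.

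The controller of Theorem 3 serves to show that the bounds are sharp. It assumes ideal switching, a common clock and growing memory, and it is not claimed to be monotone. Whether a time-invariant controller of finite order can attain the same orders remains open. So do the boundary cases $\pi_D=0$ and $\pi_G=0$, beyond the bounds above and the two-ports covered by Theorem 2.
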